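\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,latexsym,amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\done{\hspace*{\fill} \rule{1.8mm}{2.5mm}}

\begin{document}

\title{Who Gains from a Side Payment?\\ Network Non-neutrality with Heterogeneous Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether an Internet service provider (ISP) can profit from a side payment at the expense of the content provider (CP) that pays it. In the subscription model of Altman, Legout and Xu, all users have the same relative sensitivity to the two prices, and at interior equilibria the providers gain or lose together. We allow any population of users with linear demands, subject to a tail bound, and select the equilibrium that maximizes the potential of the pricing game. With a fixed quality of service (QoS), and as long as prices stay positive, every increase of the fee satisfies $\Delta U_{isp}\le(1-\delta)\Delta U_{cp}$, where $\delta$ is the tax rate. Up to uniform approximation, this is the \emph{only} restriction on the two utility curves. In this regime the bargained fee is, up to ties, a nonincreasing function of the ISP's bargaining power. If the QoS is adjustable and all users value it at the same rate, then with positive prices the ISP can gain at the CP's expense only by lowering the QoS. For general smooth demands, one determinant gives the direction of the conflict at any stable interior equilibrium.
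\end{abstract}

\section{Introduction}

A \emph{side payment} is a per-unit fee that an ISP collects from a CP for delivering its traffic. In the network neutrality debate, ISPs ask for such fees and CPs resist them. Both positions presume that the fee moves profit from the payer to the recipient. This is not obvious when both providers charge end users, since both will revise their prices.

The closest work to ours is \cite{ALX,Study,Kesidis,Paradox}. When one ISP and one CP share a demand that depends on the sum of their prices, an untaxed fee has no effect on their utilities at an interior equilibrium \cite{Study,Kesidis}. Altman, Legout and Xu \cite{ALX} introduce the \emph{relative price sensitivity} $\rho$, the weight that users put on the CP's price relative to the ISP's. The fee then matters, but at interior equilibria it causes no conflict. With tax rate $\delta$, both providers gain if $\rho+\delta<1$ and both lose if $\rho+\delta>1$. Altman, Caron and Kesidis \cite{Paradox} find that a fee can handicap its recipients. Their model has several competing providers of each type and a particular form of customer loyalty.

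In this paper, we let users differ in $\rho$. A fee shifts the bill from access to content, so it drives away users with a large $\rho$ and attracts users with a small one. The sensitivity of the market now depends on the fee, and the providers need not agree. We ask which disagreements are possible.

Our analysis differs from \cite{ALX,Study,Kesidis,Paradox} in that: i) the distribution of users is arbitrary, apart from a tail bound, ii) no formula for the equilibrium is needed, and iii) the restriction we find is shown to be complete. The pricing game may have several equilibria, and we use one that maximizes its potential. Our contributions are as follows.

\begin{itemize}
\item With a fixed QoS, on any range of fees where prices are positive, raising the fee gives $\Delta U_{isp}\le(1-\delta)\Delta U_{cp}$ (Theorem~\ref{thm:law}). The CP may gain at the ISP's expense, but the reverse is impossible. Conversely, all positive continuous revenue curves that obey this inequality on a compact range can be uniformly approximated by some population (Theorem~\ref{thm:complete}).

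\item On such a range, a stronger ISP bargains for a weakly \emph{smaller} fee, up to ties. Also with a fixed QoS, the ISP's unit cost is the largest cap on the after-tax fee that protects the CP from the ISP's choice in every population (Corollaries~\ref{cor:bargain} and~\ref{cor:cap}).

\item If all users value the QoS at the same rate and prices stay positive, a fee increase can help the ISP and hurt the CP only when the QoS falls (Theorem~\ref{thm:qos}). This does happen in equilibrium (Lemma~\ref{lem:example}).

\item For any smooth demand, we find exactly which first-order conflicts occur at a stable interior equilibrium (Theorem~\ref{thm:local}). Among convex demands with a fixed QoS, the agreement found in \cite{ALX} characterizes those with a locally constant relative sensitivity (Corollary~\ref{cor:rigid}).
\end{itemize}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} treats populations of linear users, and Section~\ref{sec:general} treats general smooth demands. Section~\ref{sec:eval} works out an example, Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} concludes.

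\section{Basic Model}
\label{sec:model}

We first extend the subscription model of \cite{ALX} to heterogeneous users. We then specify the equilibrium and the bargaining game.

\subsection{Demand and Utilities}

The ISP charges users $p_1\ge0$ per unit of demand and provides a QoS level $q\in[0,q_{max}]$. The CP charges users $p_2\ge0$ and pays the ISP a fee $t$ per unit. These prices are $p^s$, $p^c$ and $p^t$ in \cite{ALX}. The ISP's receipts from the fee are taxed at rate $\delta\in[0,1)$. We allow any real $t$, negative fees being of interest when $\delta=0$.

Each user has the demand function of \cite{ALX}, with individual parameters $D_0,\alpha,\rho>0$ and $\beta\ge0$. A \emph{population} is a finite measure $\mu$ on these parameters. With $[x]_+=\max\{x,0\}$ and $p=(p_1,p_2)$, its demand is
\begin{equation}
D(p,q)=\int\big[D_0-\alpha(p_1+\rho p_2)+\beta q\big]_+\,d\mu. \label{eq:demand}
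\end{equation}
We require every population to satisfy the tail bound
\begin{equation}
\sup_{p\ge0}\,(1+p_1)(1+p_2)D(p,q)<\infty\qquad\text{for each }q\ge0. \label{eq:tail}
\end{equation}
This is automatic for finitely many user types. The demand is continuous, convex in $(p,q)$ and nondecreasing in $q$. It need not be differentiable. We say that users \emph{value the QoS at the common rate} $b\ge0$ if $\beta=b\alpha$ for all of them.

Let $p^r>0$ be the unit cost of bandwidth. The net unit costs and the margins of the providers are
\[
c(t)=(c_1,c_2)=\big(p^r-(1-\delta)t,\;t\big),\qquad m_i=p_i-c_i .
\]
As in \cite{ALX}, the utilities are
\begin{equation}
U_{isp}=R-p^rq^2\quad\text{with}\quad R=m_1D,\qquad\qquad U_{cp}=m_2D. \label{eq:utilities}
\end{equation}
We call $R$ the net revenue of the ISP, and $\bar t=p^r/(1-\delta)$ the \emph{cost-recovery fee}.

\subsection{Problem Formulation}

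In the \emph{pricing game} at $(t,q)$, the providers choose $p_1$ and $p_2$ simultaneously. In the \emph{QoS agile game} of \cite{ALX}, the ISP chooses $q$ together with $p_1$. The prices of a Nash equilibrium (NE) of the latter form an NE of the pricing game at the chosen $q$.

An NE is \emph{active} if $m_1,m_2,D>0$. It is \emph{interior} if, in addition, $p_1,p_2>0$. Following the construction of Monderer and Shapley \cite{MS} for Cournot competition, define
\begin{equation}
W(p;t,q)=[m_1]_+[m_2]_+D(p,q),\qquad \Phi(t,q)=\sup_{p\ge0}W(p;t,q). \label{eq:potential}
\end{equation}
The value $\Phi$ is finite by \eqref{eq:tail}.

\begin{lemma}
\label{lem:potential}
A maximizer of $W(\cdot\,;t,q)$ with $W>0$ is an active NE of the pricing game.
\end{lemma}
\noindent\textbf{Proof:} Both margins and the demand are positive at the maximizer. With $p_2$ fixed, $W$ is a positive multiple of $[R]_+$, so $p_1$ is a best response. With $p_1$ fixed, $W$ is a positive multiple of $[U_{cp}]_+$, so $p_2$ is a best response. \done

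\begin{definition}
The equilibria in Lemma~\ref{lem:potential} are called \emph{principal}.
\end{definition}

If $W$ attains its supremum, as it does for finitely many types, and the active NE is unique, then that NE is principal. Other equilibria are considered in Section~\ref{sec:general}.

\begin{definition}
\label{def:linked}
Two pairs $(t,q)$ and $(t',q')$ are \emph{linked} if
\begin{itemize}
\item[(a)] both fees lie in $[0,\bar t\,]$, or
\item[(b)] every pair on the segment between them has an interior principal NE.
\end{itemize}
\end{definition}

In case (a) the unit costs are nonnegative, so every active NE is interior. In both cases, moving from one pair to the other does not force a price to zero.

\subsection{Bargaining Game}

We use the pre-bargaining game of \cite{ALX}. Fix $q$ and an interval $I$ of fees, and suppose that an interior principal NE with $U_{isp}>0$ is selected at each $t\in I$. If the ISP has bargaining power $\gamma\in[0,1]$, a bargained fee is any
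\begin{equation}
t_\gamma\in\arg\max_{t\in I}\;\gamma\log U_{isp}+(1-\gamma)\log U_{cp}. \label{eq:bargain}
\end{equation}

\section{Price Competition with Heterogeneous Users}
\label{sec:main}

In this section, we first compare the gains of the two providers. We then apply the comparison to bargaining and regulation, and show that it cannot be strengthened. Throughout, $\Delta$ denotes the value at $(t',q')$ minus the value at $(t,q)$.

\subsection{Properties of Price Competition}

The argument uses two lower bounds on $\Phi$. Holding the \emph{margins} fixed shows that $\Phi$ is convex. Holding the \emph{demand} fixed identifies its slope.

\begin{lemma}
\label{lem:convex}
The function $\Phi$ is convex on the segment between any two linked pairs.
\end{lemma}
\noindent\textbf{Proof:} In case (a), $c(t)\ge0$ along the segment. Hence
\[
\Phi(t,q)=\sup_{m\ge0}\;m_1m_2\,D(c(t)+m,q).
\]
Since $c$ is affine and $D$ is convex, this is a supremum of convex functions.

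In case (b), we first check that $\Phi$ is continuous. For $q<q'\le q_{max}$, convexity and monotonicity in $q$ give
\[
0\le D(p,q')-D(p,q)\le(q'-q)\,D(p,q_{max}+1).
\]
Together with \eqref{eq:tail}, this shows that $W$ is Lipschitz in $(t,q)$ on the segment, uniformly in $p$. So $\Phi$ is Lipschitz there.

Now take a point of the segment, and let $m$ be the margins of an interior principal NE at that point. For nearby $(t,q)$ the prices $c(t)+m$ are feasible, so
\[
\Phi(t,q)\ge m_1m_2\,D(c(t)+m,q).
\]
The right side is convex, and equality holds at the chosen point. Parametrizing the segment by $s$, we obtain
\begin{equation}
2\Phi(s)\le\Phi(s-h)+\Phi(s+h) \label{eq:midpoint}
\end{equation}
at every inner point $s$, for all sufficiently small $h$. Suppose that $\Phi$ exceeded its chord on some subinterval. Then \eqref{eq:midpoint} would fail at the last point where the excess is maximal. Hence $\Phi$ is convex. \done

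\begin{lemma}
\label{lem:slope}
Let $(t,q)$ and $(t',q')$ be linked, and take an interior principal NE at each. Suppose that users value the QoS at a common rate $b$, or that $q'=q$, in which case put $b=0$. Then
\begin{equation}
\Delta R\,\Delta t\le\big((1-\delta)\Delta t+b\,\Delta q\big)\,\Delta U_{cp}. \label{eq:master}
\end{equation}
\end{lemma}
\noindent\textbf{Proof:} Put $A=(1-\delta)\Delta t+b\Delta q$, and let $p,m,D,R,U_{cp}$ refer to the NE at $(t,q)$. For small $s>0$, consider the pair $(t+s\Delta t,q+s\Delta q)$ with the feasible prices $(p_1+sb\Delta q,\,p_2)$. The demand is still $D$, and the margins are $m_1+sA$ and $m_2-s\Delta t$. Therefore
\begin{eqnarray*}
\Phi(t+s\Delta t,q+s\Delta q)&\ge&(m_1+sA)(m_2-s\Delta t)D\\
&=&\Phi(t,q)+s\,(A\,U_{cp}-R\,\Delta t)+O(s^2).
\end{eqnarray*}
By Lemma~\ref{lem:convex}, the left side is at most $\Phi(t,q)+s\Delta\Phi$. Letting $s\to0$ gives $\Delta\Phi\ge A\,U_{cp}-R\,\Delta t$. The same argument from the other end gives $\Delta\Phi\le A\,U_{cp}'-R'\Delta t$, where primes denote values at $(t',q')$. Comparing the two bounds proves \eqref{eq:master}. \done

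The proof rests on a crossed form of Hotelling's lemma: the slope of $\Phi$ in one provider's unit cost is minus the net revenue of the \emph{other} provider. Our main result follows.

\begin{theorem}
\label{thm:law}
Take any population and a fixed QoS $q$. Let $t<t'$, let $(t,q)$ and $(t',q)$ be linked, and take an interior principal NE at each. Then
\begin{equation}
\Delta U_{isp}\le(1-\delta)\,\Delta U_{cp}. \label{eq:law}
\end{equation}
\end{theorem}
\noindent\textbf{Proof:} With $\Delta q=0$ we have $\Delta R=\Delta U_{isp}$. Divide \eqref{eq:master} by $\Delta t$. \done

Thus, if a higher fee brings the ISP one dollar, it brings the CP at least $1/(1-\delta)$ dollars. If it costs the CP one dollar, it costs the ISP at least $1-\delta$. When the QoS can change, the comparison of signs survives under one further condition.

\begin{theorem}
\label{thm:qos}
Suppose that users value the QoS at a common rate. Let $(t,q)$ and $(t',q')$ be linked, with $t<t'$, and take an interior principal NE at each. If $\Delta U_{isp}>0\ge\Delta U_{cp}$, then $q'<q$. If, moreover, both outcomes are equilibria of the QoS agile game, then the demand also falls strictly.
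\end{theorem}
\noindent\textbf{Proof:} Suppose that $q'\ge q$. Then $\Delta R\ge\Delta U_{isp}>0$. The left side of \eqref{eq:master} is positive and the right side is not, a contradiction.

In the QoS agile game, the ISP can change $(p_1,q)$ by $(bh,h)$ without changing the demand. Its utility then changes by $bhD-p^r\big((q+h)^2-q^2\big)$, which is concave in $h$. Since $p_1>0$, optimality for small $h$ forces
\begin{equation}
q=\min\{q_{max},\;bD/(2p^r)\}. \label{eq:q}
\end{equation}
So $q'<q$ implies $\Delta D<0$. \done

\subsection{Bargaining and Regulation of the Side Payment}

In \cite{ALX} the providers rank interior outcomes in the same way, so bargaining power plays no role in choosing among them. With heterogeneous users it can matter, and a stronger ISP obtains a lower fee.

\begin{corollary}
\label{cor:bargain}
In the bargaining game \eqref{eq:bargain}, let $\gamma<\gamma'$. Then $t_{\gamma'}\le t_\gamma$, unless the two fees give the same pair of utilities.
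\end{corollary}
\noindent\textbf{Proof:} Let $A$ and $B$ be the changes of $\log U_{isp}$ and $\log U_{cp}$ from $t_\gamma$ to $t_{\gamma'}$. Optimality gives
\[
\gamma A+(1-\gamma)B\le0\le\gamma'A+(1-\gamma')B .
\]
Hence $A\ge B$, and then $B\le0\le A$. If $t_{\gamma'}>t_\gamma$, Theorem~\ref{thm:law} gives $0\le\Delta U_{isp}\le(1-\delta)\Delta U_{cp}\le0$. \done

Next, suppose that the ISP sets the fee alone, below a cap chosen by a regulator who does not know the population.

\begin{corollary}
\label{cor:cap}
Fix the QoS and compare principal equilibria. In every population, a fee in $[0,\bar t\,]$ that the ISP weakly prefers to $t=0$ is also weakly preferred by the CP. For every $T>\bar t$, there is a population in which the ISP's best fee in $[0,T]$ makes the CP strictly worse off than $t=0$.
\end{corollary}
\noindent\textbf{Proof:} The first claim is Theorem~\ref{thm:law} in case (a).

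For the second, we use the zero-price equilibrium observed in \cite{Study}. Choose $d$ with $0<2d<(1-\delta)T-p^r$. Take a unit mass of identical users with $\alpha=1$, $\beta=0$, $\rho=1-\delta$ and $D_0=p^r+3d$. Put $w=(1-\delta)t-p^r$. Here $\log W$ is strictly concave where it is finite, and its optimality conditions give the following.
\begin{itemize}
\item If $w\le d$, then $p_1=d-w$, $D=d$, $R=d^2$ and $U_{cp}=d^2/\rho$.
\item If $d<w<3d$, then $p_1=0$, $D=(3d-w)/2$, $R=wD$ and $U_{cp}=D^2/\rho$.
\end{itemize}
If $w\ge3d$, the CP can sell only at a loss, so there is no trade. The ISP therefore chooses $w=3d/2$. Its net revenue is $9/8$ of the neutral value, and the CP's utility is $9/16$ of the neutral value. \done

\subsection{Attainable Utility Curves}

Theorem~\ref{thm:law} says that $(1-\delta)U_{cp}-R$ is nondecreasing in the fee, and this property passes to uniform limits. We now prove the converse. The populations we construct have a unique active NE, so the result does not exploit equilibrium selection.

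\begin{theorem}
\label{thm:complete}
Fix $p^r$, $\delta$ and a compact interval $I$ of fees. Let $u_1,u_2:I\to(0,\infty)$ be continuous, with $(1-\delta)u_2-u_1$ nondecreasing. For every $\eta>0$ there is a population, with $\beta=0$, such that for all $t\in I$:
\begin{itemize}
\item the pricing game has exactly one active NE, which is interior and principal;
\item at this NE, $|R-u_1(t)|<\eta$ and $|U_{cp}-u_2(t)|<\eta$.
\end{itemize}
\end{theorem}
\noindent\textbf{Proof:} The demand will be a small perturbation of one that is inversely proportional to both prices.

Put $\Gamma=(1-\delta)u_2-u_1$. We may replace $u_1,u_2$ by their Bernstein polynomials and subtract a small multiple of $t$ from $u_1$. So we may assume that both are smooth and that $\Gamma'\ge\lambda$ for some $\lambda>0$. Put $x(t)=(u_2(t),u_1(t))$ and $Q=[0,\infty)^2$. Choose $L>0$ so that both coordinates of $\tilde c(t)=c(t)+(L,L)$ are at least $2$ on $I$.

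\emph{Step 1: a concave function with prescribed maximizers.} Let $f'=\Gamma$ and $\ell_t(x)=\tilde c(t)\cdot x+f(t)$. Since $\tilde c\,'\cdot x(t)=-\Gamma(t)$, we have
\begin{equation}
\ell_s(x(t))-\ell_t(x(t))=\int_t^s\big(\Gamma(\tau)-\Gamma(t)\big)\,d\tau\ge\frac{\lambda}{2}(s-t)^2. \label{eq:gap}
\end{equation}
The function $\omega(v)=\sqrt{1+|v|^2}-1$ is convex, $1$-Lipschitz and at most $|v|^2/2$. Choose $\kappa\in(0,1]$ with $\kappa\max_I|x'|^2\le\lambda$, and a constant $\bar h>\max_t\ell_t(x(t))$. Define
\[
h_0(x)=\min\Big\{\bar h,\;\min_{s\in I}\big[\ell_s(x)-\kappa\,\omega(x-x(s))\big]\Big\}.
\]
This function is concave and Lipschitz on $\mathbb{R}^2$. Because $\tilde c_i\ge2$ and $\kappa\le1$, it equals $\bar h$ on $Q$ outside a bounded set. By \eqref{eq:gap}, the minimum at $x=x(t)$ is attained at $s=t$. Hence
\begin{equation}
h_0(x)-\tilde c(t)\cdot x\le f(t)-\kappa\,\omega(x-x(t)),\quad\text{with equality at }x=x(t). \label{eq:peak}
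\end{equation}
Fix $r>0$ smaller than $\eta/2$ and than all values of $u_1$ and $u_2$. Then fix $\sigma>0$ with $8\sigma<\kappa(\sqrt{1+r^2}-1)$.

\emph{Step 2: an approximation that stays concave.} Put $z_i=x_i/(1+x_i)$. We construct a polynomial $h$ in $(z_1,z_2)$ that is concave in $x$ and within $4\sigma$ of $h_0$ on all of $Q$.

Average $h_0(x+v)$ against a smooth probability density for $v$, supported in $Q$ close to the origin. This gives a smooth concave function $h_1$, within $\sigma$ of $h_0$, that equals $\bar h$ on $Q$ outside a bounded set. As a function of $z$, it therefore extends smoothly to $[0,1]^2$. Polynomials are dense in $C^2([0,1]^2)$. So there is a function $e(z)$ such that $h_1+e$ is a polynomial in $z$, and such that $e$ and its first and second partial derivatives are bounded by $\sigma/2$. Put
\[
h=h_1+e+\sigma(z_1+z_2).
\]
Then $|h-h_0|\le4\sigma$ on $Q$. Moreover, $(z_i')^2=(1+x_i)^{-4}\le(1+x_i)^{-3}=-z_i''/2$. The Hessian of $h-h_1$ in $x$, evaluated on a vector $v$, is thus
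\[
\sum_{i,j}e_{ij}z_i'z_j'v_iv_j+\sum_i(e_i+\sigma)z_i''v_i^2\;\le\;\sigma\sum_i\Big((z_i')^2+\frac{z_i''}{2}\Big)v_i^2\;\le\;0 .
\]
So $h$ is concave. By \eqref{eq:peak} and the choice of $\sigma$, the function $h(x)-\tilde c(t)\cdot x$ is larger at $x(t)$ than anywhere on the circle $|x-x(t)|=r$. The difference is bounded below by a positive constant independent of $t$.

\emph{Step 3: the population.} For $\epsilon>0$ and $p\ge0$, put
\begin{equation}
y_i=\epsilon(p_i+L),\qquad x_i=1/y_i,\qquad D(p)=\epsilon\,x_1x_2\big(1+\epsilon h(x)\big). \label{eq:built}
\end{equation}
We have $x_iz_i^{\,j}=y_i^{-1}(1+y_i)^{-j}$. For $j=0$ this is the Laplace transform of the constant $1$. For $j\ge1$ it is the Laplace transform of the distribution function of a Gamma$(j,1)$ variable. Hence $x_1x_2h(x)$ is the Laplace transform, at $y$, of a bounded function $\varphi$ on $(0,\infty)^2$ that does not depend on $\epsilon$.

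Take $\epsilon$ so small that $\epsilon|\varphi|\le1/2$ and $\epsilon|h|\le1/2$. Using $e^{-s}=\int_0^\infty[w-s]_+e^{-w}dw$ for $s\ge0$, we obtain
\[
D(p)=\int_{(0,\infty)^3}\big[w-\epsilon a_1p_1-\epsilon a_2p_2\big]_+\;\epsilon\big(1+\epsilon\varphi(a)\big)e^{-w-\epsilon L(a_1+a_2)}\,dw\,da_1\,da_2 .
\]
This has the form \eqref{eq:demand}, with $D_0=w$, $\alpha=\epsilon a_1$, $\rho=a_2/a_1$ and a finite positive measure. The tail bound follows from \eqref{eq:built}.

\emph{Step 4: the equilibrium.} The margins are $m_i=(1-\epsilon\tilde c_ix_i)/(\epsilon x_i)$. The nonnegative prices with positive margins correspond to a product $X$ of two intervals in the coordinates $x$. On $X$,
\[
V(x):=\frac1\epsilon\log(\epsilon W)=\frac1\epsilon\Big(\log(1-\epsilon\tilde c_1x_1)+\log(1-\epsilon\tilde c_2x_2)+\log\big(1+\epsilon h(x)\big)\Big).
\]
This function is smooth and strictly concave. For small $\epsilon$ and all $t\in I$, the closed disc of radius $r$ about $x(t)$ lies in $X$ and corresponds to positive prices. On these discs, $V$ tends to $h(x)-\tilde c(t)\cdot x$ uniformly as $\epsilon\to0$.

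By Step 2, for small $\epsilon$ the function $V$ has a local maximum $x^*$ inside the disc. By strict concavity, $x^*$ is its unique maximizer on $X$. It is therefore an interior principal NE. Any active NE maximizes $V$ in each coordinate separately. Since $V$ is differentiable and concave and $X$ is a product of intervals, such a point maximizes $V$ on $X$, and so equals $x^*$. Finally,
\[
R=x_2^*(1-\epsilon\tilde c_1x_1^*)\big(1+\epsilon h(x^*)\big),\qquad U_{cp}=x_1^*(1-\epsilon\tilde c_2x_2^*)\big(1+\epsilon h(x^*)\big).
\]
These differ from $u_1(t)$ and $u_2(t)$ by at most $r+O(\epsilon)$, uniformly in $t$. This is less than $\eta$ for small $\epsilon$. \done

For example, any given positive fee can multiply the CP's utility by a hundred while dividing the ISP's net revenue by a hundred. The theorem also shows that no other constant can replace $1-\delta$ in \eqref{eq:law}: take $u_1=(1-\delta)u_2$, with $u_2$ increasing or decreasing.

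\section{Conflicts under General Demand}
\label{sec:general}

We now drop the form \eqref{eq:demand} and the restriction to principal equilibria, and study small changes of the fee. This identifies the exact property of demand behind the preceding results.

\subsection{Direction of the Conflict}

Let $D=F(p_1-bq,\,p_2)$. Consider an interior NE near which $F$ is twice continuously differentiable. It may be an NE of the pricing game, where we can take $b=0$ and absorb $q$ into $F$. It may also be an NE of the QoS agile game with $0<q<q_{max}$. Put $\nu=0$ in the first case and $\nu=b^2|F_1|/(2p^r)$ in the second. With $H=1/F$, and with subscripts on $F$ and $H$ denoting partial derivatives, define
\begin{equation}
K_{ij}=\frac{HH_{ij}}{H_iH_j}=2-\frac{FF_{ij}}{F_iF_j},\qquad
k=K-\begin{bmatrix}\nu&\nu\\0&0\end{bmatrix},\qquad
M=k-\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad \chi=\det k. \label{eq:K}
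\end{equation}
We call the NE \emph{stable} if $k_{11}>0$, $k_{22}>0$ and $\det M>0$. These are the strict second-order conditions, together with the requirement that the slopes of the best responses have a product below one. For the linear demand of \cite{ALX} they reduce to $4\alpha p^r>\beta^2$, and $\chi=0$.

An \emph{extra payment} is a small additional fee, paid in either direction and taxed at any rate $\delta'\in[0,1)$. It moves the costs in the direction $\dot c=(-(1-\delta'),1)$ if the CP pays, and $\dot c=(1,-(1-\delta'))$ if the ISP pays. We follow the nearby solution of the first-order conditions, and measure gains and losses by derivatives, which we denote by dots.

\begin{theorem}
\label{thm:local}
At a stable interior NE,
\begin{itemize}
\item some extra payment helps its recipient and hurts its payer if and only if $\chi>0$;
\item some extra payment helps its payer and hurts its recipient if and only if $\chi<0$.
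\end{itemize}
With a fixed QoS, $\chi$ has the sign of the Hessian determinant of $1/D$ in the prices. In that case, $\chi\le0$ implies $\frac{d}{dt}\big((1-\delta)U_{cp}-U_{isp}\big)\ge0$.
\end{theorem}
\noindent\textbf{Proof:} The first-order conditions are $m_i=H/H_i$, together with $q=bD/(2p^r)$ in the agile case. Define the vectors
\[
\xi=\Big(\frac{\dot p_1-b\dot q}{m_1},\frac{\dot p_2}{m_2}\Big),\qquad g=\Big(\frac{\dot c_1}{m_1},\frac{\dot c_2}{m_2}\Big),\qquad u=\Big(\frac{\dot U_{isp}}{R},\frac{\dot U_{cp}}{U_{cp}}\Big).
\]
Then $\dot D/D=-(\xi_1+\xi_2)$ and $b\dot q/m_1=-\nu(\xi_1+\xi_2)$. Differentiating $m_i=H/H_i$ gives $\dot m_i/m_i=\xi_1+\xi_2-(K\xi)_i$. Differentiating $m_i=p_i-c_i$ gives
\[
\dot m_1/m_1=\xi_1-\nu(\xi_1+\xi_2)-g_1,\qquad \dot m_2/m_2=\xi_2-g_2 .
\]
Hence $g=M\xi$. Since $M$ is invertible, the implicit function theorem supplies the nearby solution. The envelope theorem gives $u_1=-g_1-\xi_2$ and $u_2=-g_2-\xi_1$, that is, $u=-k\xi$. Therefore
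\[
u=-kM^{-1}g=-\frac{1}{\det M}\begin{bmatrix}E_1&k_{11}\\k_{22}&E_2\end{bmatrix}g,\qquad E_1=\chi+k_{12},\quad E_2=\chi+k_{21}.
\]
Taking determinants, and using $\det M=\chi+k_{12}+k_{21}-1$, we get
\begin{equation}
E_1E_2-k_{11}k_{22}=\chi\det M,\qquad E_1+E_2=\chi+\det M+1. \label{eq:E}
\end{equation}
In particular, $E_1$ and $E_2$ are positive whenever $\chi\ge0$.

If the CP pays, $g$ is a positive multiple of $(-\theta,1)$ with $\theta=(1-\delta')m_2/m_1$. If the ISP pays, $g$ is a negative multiple of $(-\theta,1)$ with $\theta=m_2/((1-\delta')m_1)$. Together these cover all $\theta>0$. Put
\[
A=\theta E_1-k_{11},\qquad B=\theta k_{22}-E_2 .
\]
In either direction, the recipient gains and the payer loses exactly when $A>0>B$. The opposite happens exactly when $A<0<B$.

The condition $A>0>B$ means that $E_1,E_2>0$ and
\begin{equation}
k_{11}/E_1<\theta<E_2/k_{22}. \label{eq:window}
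\end{equation}
By \eqref{eq:E}, such a $\theta$ exists exactly when $\chi>0$.

If $\chi\ge0$, the condition $A<0<B$ would give $E_1E_2<k_{11}k_{22}$, contrary to \eqref{eq:E}. If $\chi<0$, it holds for large $\theta$ when $E_1\le0$, and for $\theta$ slightly below $k_{11}/E_1$ when $E_1>0$.

With a fixed QoS, $\chi=H^2\det(H_{ij})/(H_1H_2)^2$ and $E_1=E_2$. For an increase of $t$ we have $(1-\delta)U_{cp}=\theta R$. So $(1-\delta)\dot U_{cp}-\dot U_{isp}=R(\theta u_2-u_1)$, which is a positive multiple of
\[
\theta B-A=k_{22}\theta^2-2E_1\theta+k_{11}.
\]
If $\chi\le0$, then $E_1^2\le k_{11}k_{22}$ by \eqref{eq:E}, and this quadratic is nonnegative. \done

The relative price sensitivity of the whole market is $\bar\rho=F_2/F_1$, which is a function of the prices.

\begin{corollary}
\label{cor:rigid}
Let the QoS be fixed and let $F$ be convex. At a stable interior NE we have $\chi\le0$, with equality if and only if $\nabla\bar\rho=0$. Hence conflicts are absent at all nearby costs if and only if the demand is locally a function of $p_1+\rho p_2$ for a constant $\rho$.
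\end{corollary}
\noindent\textbf{Proof:} The matrix $\Sigma_{ij}=FF_{ij}/(F_iF_j)$ is positive semidefinite. For $v=(1,-1)$ we have $Kv=-\Sigma v$ and $(\Sigma v)_j=-(F/F_j)\,\partial_j\log\bar\rho$. If $\nabla\bar\rho=0$, then $Kv=0$ and $\chi=0$. Otherwise $v^TKv<0<K_{11}$, so $\chi<0$.

Since $M$ is invertible, nearby costs correspond to a full neighborhood of prices. On a ball of prices, $\bar\rho$ equals a constant $\rho$ exactly when $F$ is a function of $p_1+\rho p_2$. \done

It follows that, for twice continuously differentiable convex demands, inequality \eqref{eq:law} holds along every continuous branch of stable interior equilibria, whether or not they are principal. Moreover, wherever $\nabla\bar\rho\ne0$ on such a branch, there is a payment that one provider would like to make and the other would refuse.

\subsection{Case Study: Degrading the QoS}

We next show that the exception in Theorem~\ref{thm:qos} occurs, even below the cost-recovery fee.

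\begin{lemma}
\label{lem:example}
There are a population with $\beta=\alpha$ and a tax rate for which every sufficiently small positive fee helps the ISP and hurts the CP. The comparison is between equilibria of the QoS agile game whose prices are interior and principal.
\end{lemma}
\noindent\textbf{Proof:} Let $p^r=1$ and $q_{max}=2$, and let $\alpha=\beta=1$ for all users. A unit mass of users has $D_0=6$ and $\rho=1/2$. A mass $\lambda$ has $\rho=3/5$, with $D_0$ exponentially distributed with mean one. For $y+3p_2/5\ge0$,
\[
F(y,p_2)=[6-y-p_2/2]_++\lambda e^{-y-3p_2/5}.
\]
At $\lambda=t=0$, the point $p=(3,4)$, $q=1$ is an NE. It has $D=2$, $m=(2,4)$, $\nu=1/2$ and $\det M=5/2$, and it is stable.

Consider three maximization problems at this point: the ISP's best response, the CP's best response, and the maximization of $W$ at the given $q$. Each has a unique maximizer, with a positive value and a negative definite Hessian. Under small changes of $\lambda$, $t$ and the variables held fixed, the positive parts of the objectives change uniformly little. This is because the first group buys only at bounded prices and the demand of the second decays exponentially. The objectives also remain strictly concave near the maximizers. So for small $\lambda,t\ge0$, the nearby solution of the first-order conditions solves all three problems globally. It is an NE with interior principal prices.

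Now take $t=0$ and a small $\lambda>0$. The Hessian of $F$ has rank one, so $K_{ij}=2-s_is_j$ with $s_1,s_2>0$. As $\lambda\to0$, the ratio $s_2/s_1$ tends to $(3/5)/(1/2)=6/5$. By \eqref{eq:K},
\[
\chi=-2(s_2-s_1)^2+\nu s_2(s_2-s_1),\qquad\text{so}\qquad \frac{\chi}{s_1^2}\to-\frac{2}{25}+\frac{3}{25}>0 .
\]
The interval \eqref{eq:window} is therefore nonempty for small $\lambda$. Its endpoints tend to $1$, while $m_2/m_1\to2$. Thus it contains $(1-\delta)m_2/m_1$ for some $\delta$ near $1/2$. For this tax rate, $dU_{isp}/dt>0>dU_{cp}/dt$ at $t=0$. \done

\section{Evaluation}
\label{sec:eval}

We illustrate the results on a population that can be solved in closed form. Let $\alpha=1$ and $\beta=0$. Let $D_0$ be exponential with mean one, and let $\rho$ be independent of $D_0$, with density $\rho e^{-\rho}$. Then
\[
D=e^{-p_1}(1+p_2)^{-2}.
\]
Take $p^r=1$, $\delta=0$ and $q=0$, so that $\bar t=1$. For $t\ge0$, the providers have the dominant strategies $p_1=[2-t]_+$ and $p_2=1+2t$, which also maximize $W$. For $0\le t\le2$,
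\[
\frac{U_{isp}(t)}{U_{isp}(0)}=\frac{e^t}{(1+t)^2},\qquad\qquad\frac{U_{cp}(t)}{U_{cp}(0)}=\frac{e^t}{1+t}.
\]
For $t\ge2$, the two ratios are $e^2(t-1)/(1+t)^2$ and $e^2/(1+t)$. Table~\ref{tab:example} lists some values.

\begin{table}[htb]
\centering
\caption{Equilibrium utilities relative to the neutral network}
\label{tab:example}
\begin{tabular}{l|cccccc}
Fee $t$ & 0 & 0.5 & 1 & 1.5 & 2 & 3\\ \hline
Access price $p_1$ & 2 & 1.5 & 1 & 0.5 & 0 & 0\\
Utility of the ISP & 1 & 0.73 & 0.68 & 0.72 & 0.82 & 0.92\\
Utility of the CP & 1 & 1.10 & 1.36 & 1.79 & 2.46 & 1.85
\end{tabular}
\end{table}

\textbf{Utilities:} The mean of $\rho$ is $2$, for which the homogeneous model predicts that a fee hurts both providers. Here the cost-recovery fee lowers the ISP's utility by $32\%$ and raises the CP's by $36\%$. Between $t=1$ and $t=2$ both utilities rise. The ISP gains at the CP's expense only between $t=2$ and $t=3$, after access has become free.

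\textbf{Bargaining:} On $I=[0,1]$, the objective in \eqref{eq:bargain} is $t-(1+\gamma)\log(1+t)$ plus a constant. It is strictly convex, so its maximum is at an endpoint. The bargained fee is $1$ if $\gamma<1/\log2-1\approx0.44$, and $0$ if $\gamma$ is larger. A strong CP insists on paying, and a strong ISP insists on neutrality.

\section{Related Work}
\label{sec:related}

The individual demand, the QoS cost, the tax and the bargaining game all come from \cite{ALX}. Altman et al.\ \cite{Study} show, for a linear demand in the total price, that a fee has no effect on utilities until it drives a price to zero. Kesidis \cite{Kesidis} extends the interior result to convex functions of the total price. He also studies when a fee profits the ISP if the two providers face different demands, a case that we do not cover. The common demands in these papers depend on one linear combination of the prices, so they have $\chi=0$ wherever they are smooth.

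That a side payment can harm its recipient was observed in \cite{Paradox}, for linear demand with competing providers and loyal customers. We show that differences among users produce this effect with one provider of each type, and we determine how large it can be. Maill\'e and Schwartz \cite{MailleSchwartz} find that CPs financed by advertising may volunteer to pay ISPs, in a parametric model with investments. Theorem~\ref{thm:law} involves neither advertising nor investment.

Our pricing game is a version of Cournot's game between sellers of complements; see Amir and Gama \cite{AmirGama} for the case in which demand depends on the total price. Schmalensee \cite{Schmalensee} studies a similar per-unit transfer, the interchange fee, when demand is the product of a function of each price. The potential \eqref{eq:potential} is adapted from \cite{MS}. Deriving comparative statics from a convex value function is standard for a single firm; see, for instance, Armstrong and Vickers \cite{AV}. There, convexity is automatic because profit is linear in costs. Here, $W$ is not convex in the costs at fixed prices, and the convexity of $\Phi$ comes from that of the demand. The linearization in Theorem~\ref{thm:local} follows the usual method for stable oligopolies \cite{Dixit}. Theorem~\ref{thm:complete} is in the spirit of the aggregation results of Sonnenschein, Mantel and Debreu \cite{Debreu}, although it does not use them.

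Experimental evidence that consumers differ widely in their response to a separately stated part of a price is given, for sales taxes, by Taubinsky and Rees-Jones \cite{TRJ}.

\section{Conclusion and Future Work}
\label{sec:conclusion}

We have determined how a side payment can affect one ISP and one subscription-based CP when their users differ. At principal equilibria with positive prices and a fixed QoS, the quantity $(1-\delta)U_{cp}-U_{isp}$ never falls as the fee rises. Up to uniform approximation, nothing else constrains the utility curves. If users value the QoS at a common rate, the ISP can gain at the CP's expense at such equilibria only by lowering the QoS. It can also do so once a price reaches zero.

Several questions remain open. Theorem~\ref{thm:qos} does not cover users who value the QoS at different rates. The populations in Theorem~\ref{thm:complete} have unbounded sensitivities, and their equilibrium prices are large compared with the fee. Bounds on the spread of $\rho$ may therefore give further restrictions. Finally, we have not treated competition among providers or the advertisement model of \cite{ALX}.

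\begin{thebibliography}{99}

\bibitem{ALX} E.~Altman, A.~Legout and Y.~Xu, ``Network non-neutrality debate: An economic analysis,'' in \emph{Proc. IFIP Networking}, 2011. arXiv:1012.5862.

\bibitem{Study} E.~Altman, P.~Bernhard, S.~Caron, G.~Kesidis, J.~Rojas-Mora and S.~Wong, ``A study of non-neutral networks with usage-based prices,'' arXiv:1006.3894, 2010.

\bibitem{Kesidis} G.~Kesidis, ``Side-payment profitability under convex demand-response modeling congestion-sensitive applications,'' arXiv:1110.1779, 2011.

\bibitem{Paradox} E.~Altman, S.~Caron and G.~Kesidis, ``Application neutrality and a paradox of side payments,'' arXiv:1008.2267, 2010.

\bibitem{MS} D.~Monderer and L.~S.~Shapley, ``Potential games,'' \emph{Games and Economic Behavior}, vol.~14, pp.~124--143, 1996.

\bibitem{MailleSchwartz} P.~Maill\'e and G.~Schwartz, ``Content providers volunteering to pay network providers: Better than neutrality?'' arXiv:1602.07615, 2016.

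\bibitem{AmirGama} R.~Amir and A.~Gama, ``On Cournot's theory of oligopoly with perfect complements,'' El Colegio de M\'exico, Documento de trabajo IV-2025, 2025.

\bibitem{Schmalensee} R.~Schmalensee, ``Payment systems and interchange fees,'' \emph{Journal of Industrial Economics}, vol.~50, pp.~103--122, 2002.

\bibitem{AV} M.~Armstrong and J.~Vickers, ``Multiproduct cost passthrough: Edgeworth's paradox revisited,'' CEPR Discussion Paper 17202, 2022.

\bibitem{Dixit} A.~Dixit, ``Comparative statics for oligopoly,'' \emph{International Economic Review}, vol.~27, pp.~107--122, 1986.

\bibitem{Debreu} G.~Debreu, ``Excess demand functions,'' \emph{Journal of Mathematical Economics}, vol.~1, pp.~15--21, 1974.

\bibitem{TRJ} D.~Taubinsky and A.~Rees-Jones, ``Attention variation and welfare: Theory and evidence from a tax salience experiment,'' \emph{Review of Economic Studies}, vol.~85, pp.~2462--2496, 2018.

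\end{thebibliography}

\end{document}
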